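# Optimal Parity Control for Stochastic Systems Has No Convergent Algorithm at Any Level of Uniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the maximal probability of satisfying an $\omega$-regular specification can be approximated for discrete-time systems with a compact state space and bounded additive noise in every coordinate. We give two negative answers. Both hold for continuous piecewise affine systems with rational coefficients, three state variables, two inputs, and a parity condition with three priorities.

**(I)** When history-dependent policies are allowed, distinguishing optimal probability $1$ from optimal probability $0$ is $\Pi^0_2$-hard. The same instances are hard for every noise law in a large class, which includes uniform and truncated Gaussian noise on any box or ellipsoid in $[-1,1]^3$. Hence no algorithm converges to the optimal probability, even if it needs neither soundness nor a rate, and even if it only has to work at almost every noise level. Two nested limits do suffice: for uniform noise on a rational box, deciding whether the optimum is $1$ is $\Pi^0_2$-complete.

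**(II)** For stationary or finite-memory policies, the same distinction is at least as hard as the halting problem, simultaneously for all noise densities whose support is a box or a ball in $[-1,1]^3$. Hence every sound algorithm that over-approximates the winning region has an instance on which this region is empty, while the algorithm returns the whole state space for every rational noise box and at every refinement.

The constructions tolerate changes in the noise. They rely on the exact coefficients of the dynamics.

## 1. Introduction

Controlled Markov processes (CMPs) on continuous state spaces are the standard model for temporal-logic control under random disturbances. Synthesis methods for them usually build a finite abstraction, solve it, and refine it when the answer is too coarse (Svoreňová et al., 2017; Majumdar et al., 2020; Dutreix et al., 2022). Their soundness is well understood. For general $\omega$-regular specifications, it is much less clear whether refinement approaches the optimum.

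Majumdar, Mallik, Schmuck and Soudjani (2021) obtain a lower bound on the optimal probability of a parity specification in two steps. They first under-approximate the almost sure winning region by a finite $2\frac12$-player game built from the support of the noise. They then maximize the probability of reaching this region. A cooperative version of the game gives an over-approximation, and in their experiments the gap between the two approximations shrinks with the grid. They leave open the characterization of the optimum and the loss caused by using memoryless controllers.

There is a good reason to expect some refinement scheme to succeed. Undecidability proofs for dynamical systems store information in the low-order digits of the state, and additive noise erases those digits at every step. Any remaining pathology seems to require a coincidence, such as the support of the noise just touching an obstacle. A small change in the noise level should remove it.

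We show that this expectation fails for control. The key insight is that a controller can discard unwanted noise samples by restarting. A long-run specification then depends on the *ratio* between the probabilities of good and bad events, however small both are. We turn each step of a computation into a bet. The controller can achieve a favorable ratio only by continuing along paths whose noise is exponentially close to one extreme point of its support. On these paths the noise is an almost constant offset, which a sign reversal cancels. The bets compare noise samples with each other, so the construction does not need to know the noise level.

Our contributions are as follows.

1. Over all policies, distinguishing optimal probability $1$ from $0$ is $\Pi^0_2$-hard, simultaneously for all *admissible* noise laws (Def. 2.1, Thm. 3.1). This rules out convergent algorithms for values and for policies (Cor. 3.4). On these instances, every finite-memory policy achieves $0$.
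2. For noise with a density, the optimum is an infimum of suprema of finite-horizon values. For uniform noise on a rational box, this matches the lower bound (Thm. 3.2).
3. Over stationary policies, distinguishing $1$ from $0$ is at least as hard as the halting problem, simultaneously for all noise laws with a common *pointedness* constant (Thm. 3.3). So no sound procedure makes the approximation error vanish on all instances (Cor. 3.5).

**Related Work.** The view that noise restores computability goes back to Maass and Orponen (1998) and Fränzle (1999). Braverman et al. (2012) prove that the ergodic measures of an uncontrolled computable system with uniform noise are computable at almost every noise level. Our results exclude an analogous theorem for $\omega$-regular control.

The closest hardness results concern other kinds of noise. Asarin and Bouajjani (2001) and Asarin and Collins (2005) obtain $\Pi^0_1$ and $\Pi^0_2$ characterizations for perturbed and noisy machines as the noise *tends to zero*. Bouyer et al. (2020) prove undecidability for hybrid systems whose randomness lies in delays and transitions. In our systems, one fixed noise law with a density perturbs the entire state at every step.

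On the positive side, Grover et al. (2020) give convergent bounds for reachability under regularity assumptions, and Gracia and Lahijanian (2026) give a condition for asymptotic optimality of abstraction refinement. By Cor. 3.4, no such guarantee can cover all $\omega$-regular specifications on our class of systems. Nazeri et al. (2026) propose a support-based notion of fairness that is sound but incomplete for almost sure winning. Our obstruction also applies to methods that use the full noise distribution.

We borrow several ingredients. The encoding of machines by planar maps follows Moore (1990) and Koiran et al. (1994). Cancelling an offset by sign reversal is the familiar echo trick from physics and electronics. Winning through a summable sequence of risks is known from concurrent games (de Alfaro and Henzinger, 2000) and countable Markov decision processes (Kiefer et al., 2017). The operators in Thm. 3.2 are the usual ones for reachability and repeated reachability; see Tkachev et al. (2017). The new ingredients are the two mechanisms in Sec. 4 that force the noise toward an extreme point without knowing where it is.

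## 2. Stochastic Nonlinear Systems

### 2.1. Preliminaries

We write $\|\cdot\|$ for the maximum or supremum norm. A map is *piecewise affine* if its coordinates are built from rational affine functions by sums, rational multiples, $\max$ and $\min$. Such a map is continuous and has a computable Lipschitz constant. A *polyhedral set* is a finite Boolean combination of rational half-spaces. Boxes are axis-parallel and have nonempty interior.

For a Turing machine $M$, let $W_M$ be the set of words it accepts. We use two standard facts.

**(F1)** The set $\{M: W_M\text{ is infinite}\}$ is $\Pi^0_2$-complete. By the limit lemma, its indicator is not the pointwise limit of a computable sequence. The set $\{M:W_M=\emptyset\}$ is not recursively enumerable (Soare, 1987).

**(F2)** Let $(\mathcal F_k)$ be a filtration and $E_k\in\mathcal F_{k+1}$. Almost surely, infinitely many $E_k$ occur if and only if $\sum_kP(E_k\mid\mathcal F_k)=\infty$. This is Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991).

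### 2.2. Controlled Markov Processes

A *system* consists of a compact polyhedral set $S\subset\mathbb R^n$, a finite input set $U$, and piecewise affine maps $f(\cdot,u)$ with $f(S,u)+[-1,1]^n\subseteq S$. A *noise law* is a probability measure $\nu$ that has a density and whose support $D$ lies in $[-1,1]^n$. Together they define the CMP
$$s^{k+1}=f(s^k,u^k)+\varsigma^k,$$
where the $\varsigma^k$ are independent with law $\nu$. We call $f(s,u)$ the *nominal successor*. The bound $1$ on the noise is only a choice of units.

A *policy* chooses each input as a measurable, possibly randomized, function of the history. A *finite-memory* policy has a finite memory set. It draws the input and the next memory value from a fixed kernel, given the current state and memory value. A *stationary* policy is a measurable map $S\to U$.

### 2.3. Parity Specifications

An *instance* is a system together with a partition $\langle B_1,\dots,B_\ell\rangle$ of $S$ into polyhedral sets. A path satisfies $\mathit{Parity}$ if the largest $i$ for which it visits $B_i$ infinitely often is even. For $\ell=3$,
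$$\mathit{Parity}=\square\lozenge B_2\wedge\lozenge\square\neg B_3 .$$
The noise law is not part of the instance.

### 2.4. Noise Laws

Let $n=3$. The *height* of a vector $w$ is $\sigma(w)=w_1+w_2+w_3$. Let $w^*$ maximize the height on $D$, and put
$$h=\sigma(w^*),\qquad d(w)=h-\sigma(w),\qquad \phi(t)=\nu\{w:d(w)\le t\}.$$
For $w\in D$, we call $d(w)\in[0,6]$ its *deficit*. Since $\nu$ has a density, $\phi$ is continuous and $\phi(0)=0$. Since $w^*\in D$, we have $\phi(t)>0$ for every $t>0$.

**Definition 2.1.** A noise law is *$\kappa$-pointed* if
$$\|w-w^*\|^2\le\kappa\, d(w)\quad\text{for all }w\in D.\tag{1}$$
It is *admissible* if it is $\kappa$-pointed for some $\kappa$ and there are $c,p>0$ with
$$\phi(t)\ge c\,t^p\quad\text{for all }t\in[0,1].\tag{2}$$

**Example 2.2.** If $D$ is a box, then $d(w)=\|w-w^*\|_1$, so $\nu$ is $2$-pointed. If $D$ is a Euclidean ball of radius $r\le1$, then $\|w-w^*\|_2^2\le2r\,d(w)/\sqrt3$, so $\nu$ is again $2$-pointed. Ellipsoids, and polytopes with a unique highest point, satisfy (1) for some $\kappa$.

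If $D$ is convex and the density has a positive lower bound on $D$, then (2) holds with $p=3$. Indeed, every point of $w^*+\frac t6(D-w^*)$ has deficit at most $t$. None of this requires the noise to be centered or symmetric.

## 3. Problem Definition

Let $V(s)$ be the supremum over all policies of the probability of $\mathit{Parity}$ from $s$. Let $V_{\rm st}(s)$ be the supremum over stationary policies. Majumdar et al. (2021) work with $V_{\rm st}$ and the region $\mathsf{WinDom}^*=\{s:V_{\rm st}(s)=1\}$. We consider weak forms of their two synthesis problems, allowing all policies in the first.

**Problem 1 (Convergent Approximation).** Find an algorithm that, given an instance, a rational state $s$ and an index $k$, returns a rational number $v_k$ such that $v_k\to V(s)$. No rate or one-sided guarantee is required.

**Problem 2 (Vanishing Approximation Error).** Find an algorithm that, given an instance, a rational box carrying uniform noise, and an index $k$, returns polyhedral sets $\underline W_k\subseteq\mathsf{WinDom}^*\subseteq\overline W_k\subseteq S$ such that $\mathrm{vol}(\overline W_k\setminus\underline W_k)\to0$.

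Our main theorem concerns Problem 1.

**Theorem 3.1.** From a Turing machine $M$ one can compute an instance $\Sigma_M$ with $n=3$, $|U|=2$ and $\ell=3$ such that the following hold for every admissible noise law.

(a) If $W_M$ is infinite, some deterministic history-dependent policy satisfies $\mathit{Parity}$ with probability $1$ from every state.

(b) If $W_M$ is finite, every policy satisfies $\mathit{Parity}$ with probability $0$ from every state.

(c) In both cases, every finite-memory policy satisfies $\mathit{Parity}$ with probability $0$ from every state.

The policy in (a) may depend on the noise law. The instance does not. The next theorem shows that this degree of hardness is exact.

**Theorem 3.2.** For every instance and every noise law,
$$V=\inf_k\sup_T V_{k,T},$$
where the $V_{k,T}$ are the finite-horizon values defined in (9). For uniform noise on any fixed rational box in $[-1,1]^3$, deciding whether $V(s)=1$, given a three-dimensional instance and a rational state $s$, is $\Pi^0_2$-complete.

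Restricting the memory of the controller does not restore decidability.

**Theorem 3.3.** From a Turing machine $M$ and an integer $\kappa\ge1$ one can compute an instance $\Sigma'_{M,\kappa}$ with $n=3$, $|U|=2$ and $\ell=3$ such that the following hold for every $\kappa$-pointed noise law.

(a) If $W_M\ne\emptyset$, some stationary policy satisfies $\mathit{Parity}$ with probability $1$ from every state.

(b) If $W_M=\emptyset$, every finite-memory policy satisfies $\mathit{Parity}$ with probability $0$ from every state.

Below, a *randomized algorithm* uses fair coins and halts almost surely for each $k$. This includes learning algorithms that simulate the system under a computable noise law.

**Corollary 3.4 (Problem 1 has no solution).**

(a) For every fixed admissible noise law, no randomized algorithm has $v_k\to V(s)$ in probability on all instances $\Sigma_M$.

(b) Let the noise be uniform on $[-r,r]^3$. No algorithm with access to the binary digits of $r$ has $v_k\to V(s)$ on every $\Sigma_M$ for almost every $r\in(0,1)$.

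(c) For every fixed admissible noise law, no algorithm turns each three-dimensional system, rational initial state and LTL formula over polyhedral sets into policies whose satisfaction probabilities converge to the optimum over all policies. We only assume that the first input of each returned policy can be computed or sampled.

**Corollary 3.5 (Problem 2 has no solution).** Consider any algorithm that takes the input of Problem 2 and returns a polyhedral set $\overline W_k$ with $\mathsf{WinDom}^*\subseteq\overline W_k\subseteq S$. There is one instance such that, for every rational noise box in $[-1,1]^3$ and every $k$,
$$\mathsf{WinDom}^*=\emptyset\quad\text{and}\quad\overline W_k=S.$$

Theorems 3.1 and 3.3 are proved in Secs. 5 and 6. The other proofs are in the appendix.

## 4. Simulating Machines by Noisy Systems

We first encode a machine by a planar map and describe the framework common to both constructions. We then define $\Sigma_M$ and $\Sigma'_{M,\kappa}$.

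### 4.1. Preliminaries: Counter Machines as Planar Maps

**Lemma 4.1.** From $M$ one can compute a rational point $z\in[0,1]^2$, piecewise affine maps $F:\mathbb R^2\to[0,1]^2$ and $g,\hat g:\mathbb R^2\to[0,1]$, and a common integer Lipschitz constant $L\ge1$, such that the orbit $z_j=F^j(z)$ has the following properties.

(a) $\inf_jg(z_j)=0$ if and only if $W_M$ is infinite.

(b) If $W_M\neq\emptyset$, then $\hat g(z_j)=0$ for some $j$. Otherwise $\hat g(z_j)=1$ for all $j$.

*Proof.* Take a program that runs forever, counts its steps, and enumerates $W_M$ without repetition. By the simulation of Minsky (1967), it yields a deterministic two-counter machine that visits a distinguished control state $q^*$ once for each element of $W_M$. No configuration repeats, because the step count is unbounded.

Number the control states $0,\dots,Q-1$, and encode the configuration $(q,n_1,n_2)$ by
$$\Big(\frac{2q+2^{-n_1}}{2Q},\ 2^{-n_2}\Big).$$
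The codes lie in the pairwise disjoint closed rectangles $\frac{2q+J_1}{2Q}\times J_2$, where $J_1,J_2\in\{[0,\frac12],\{1\}\}$. A rectangle determines the control state and both zero tests. One machine step is therefore affine on it, and this defines $F$ there.

On the rectangles of $q^*$, put $g(x)=\min(2Qx_1-2q^*,x_2)$ and $\hat g=0$. On the others, put $g=\hat g=1$. Let $z$ be the code of the initial configuration.

To extend scalar functions $g_i$ given on these rectangles $K_i$, clip them to $[0,1]$ and take
$$\max_i\max\big(0,\ g_i(x)-C\,\mathrm{dist}(x,K_i)\big),$$
where $1/C$ is the least distance between two rectangles. This function is piecewise affine and equals $g_i$ on $K_i$.

Claim (b) is immediate. If $q^*$ is visited finitely often, the numbers $g(z_j)$ take finitely many values, all positive. Otherwise the configurations at those visits are distinct, so $\max(n_1,n_2)$ is unbounded along them and $\inf_jg(z_j)=0$. ∎

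### 4.2. Modes and Excursions

Write $\langle m;x,\xi\rangle$ for the point $s\in\mathbb R^3$ with $(s_1,s_2)=x$ and $\sigma(s)=100m+\xi$. The integer $m$ is the *mode*. Adding a noise sample $w$ adds $\bar w=(w_1,w_2)$ to $x$ and adds $h-d(w)\in[-3,3]$ to $\xi$.

For a finite set of modes and a scale $R\ge1$, the state space is
$$S=\{\langle m;x,\xi\rangle:\ \|x\|\le R+20,\ |\xi|\le20\}.$$
We specify nominal successors mode by mode, and always clip them coordinatewise to $\|x\|\le R+10$ and $|\xi|\le10$. This makes $S$ invariant. Different modes are at positive distance from each other, so the extension in Lem. 4.1, suitably rescaled, gives one piecewise affine map for each input.

In both constructions, mode $0$ lies in $B_1$, and its nominal successor is a constant. An *excursion* is the part of a path from one visit to mode $0$ until the next, or the whole remaining path if there is no next visit. It is *bad* if it visits $B_3$. It is *good* if it visits $B_2$ but not $B_3$.

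**Lemma 4.2.** Fix a policy and an initial state. Suppose that almost every path visiting $B_2$ infinitely often also visits mode $0$ infinitely often. Then $\mathit{Parity}$ has probability $0$ in each of the following cases.

(a) There is $\lambda<\infty$ such that every excursion, conditionally on the history at its start, satisfies $P(\text{good})\le\lambda P(\text{bad})$.

(b) The policy has finite memory, and every way of playing one excursion that has $P(\text{good})>0$ also has $P(\text{bad})>0$.

*Proof.* Almost every path satisfying $\mathit{Parity}$ has infinitely many good excursions and finitely many bad ones. In case (a), this event is null by (F2), applied to the filtration at the starting times of the excursions.

In case (b), the law of an excursion after its initial state depends only on the memory value chosen when leaving mode $0$. There are finitely many such values, so (a) holds for some $\lambda$. ∎

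### 4.3. The Instance $\Sigma_M$: Computation as a Sequence of Bets

Take $R=1$ and the following nominal successors of $\langle m;x,\xi\rangle$.

| Mode $m$ | Input $0$ | Input $1$ |
|---|---|---|
| 0 (idle) | $\langle1;-z,0\rangle$ | $\langle1;-z,0\rangle$ |
| 1 (offer) | $\langle0;0,0\rangle$ | $\langle2;-x,-\xi\rangle$ |
| 2 (test) | $\langle1;-F(x),\xi\rangle$ | $\langle3;0,\xi-g(x)\rangle$ |
| 3 (last offer) | $\langle0;0,0\rangle$ | $\langle4;0,-\xi\rangle$ |
| 4 (last test) | $\langle0;0,0\rangle$ | $\langle0;0,0\rangle$ |

The set $B_3$ consists of the states in modes $2$ and $4$ with $\xi>0$. The set $B_2$ consists of the states in mode $4$ with $\xi\le0$. All other states are in $B_1$.

At an offer, the controller either *declines* (input $0$) and starts again, or *accepts* (input $1$) and faces a test. The test *fails* if $\xi>0$. After a test in mode $2$, the controller either performs another machine step or asks for the last offer. An excursion is good exactly when it reaches the last test and fails no test.

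### 4.4. The Instance $\Sigma'_{M,\kappa}$: An Unstable Monitor

Every bet in $\Sigma_M$ carries some risk, which a stationary policy cannot afford to repeat. The second construction offers a risk-free option. Put
$$\Lambda=4L^2,\qquad R=10L\kappa,\qquad F_R(x)=R\,F(x/R).$$

| Mode $m$ | Input $0$ | Input $1$ |
|---|---|---|
| 0 | $\langle1;0,0\rangle$ | same as input $0$ |
| 1 | $\langle2;0,-\frac{\Lambda}{\Lambda-1}\xi\rangle$ | same as input $0$ |
| 2 | $\langle0;0,0\rangle$ | $\langle3;-Rz,\Lambda\xi\rangle$ |
| 3 | $\langle4;-x,\Lambda\xi\rangle$ | same as input $0$ |
| 4 | $\langle5;0,\Lambda\xi\rangle$ | $\langle3;-F_R(x),\Lambda\xi\rangle$ |
| 5 | $\langle0;0,0\rangle$ | same as input $0$ |

The set $B_3$ consists of mode $4$ with $\xi\ge5$ and mode $5$ with $\xi\ge-5$. The set $B_2$ consists of mode $4$ with $|\xi|<5$ and $\hat g(x/R)\le\frac12$. All other states are in $B_1$.

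Input $1$ in mode $2$ *launches* a computation, and input $0$ in mode $4$ *exits* it.

## 5. Proof of Theorem 3.1

**Proof outline.** We express the risk of each bet and the simulation error through the deficits (**Step 1**). If $g$ is bounded away from zero on the orbit, a good excursion requires a comparatively large stake, and this bounds the ratio of good to bad excursions (**Step 2**). Otherwise the ratio can be made arbitrarily large (**Step 3**). We then pass from excursions to infinite paths (**Step 4**).

Throughout, the noise law is admissible and $\gamma=\inf_jg(z_j)$.

**Step 1: The dynamics of one excursion.** Number the offers and tests of an excursion from $0$. Let $w_j$ and $w_j'$ be the noise samples in steps $2j+1$ and $2j+2$ after its start, and let $d_j$ and $d_j'$ be their deficits. These samples are independent and are defined whatever the policy does. If the excursion lasts long enough, they lead into offer $j$ and test $j$.

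Write the $\xi$-coordinate at offer $j$ as $h-a_j$, and call $a_j$ the *stake*. If test $j$ is in mode $2$, let $x_j$ be its $x$-coordinate.

**Lemma 5.1.** Up to the first failed test, the following hold.

(a) Test $j$ fails if and only if $d_j'<a_j$.

(b) We have $a_0=d_0$ and $a_{j+1}=(d_j'-a_j)+d_{j+1}$, with the additional term $g(x_j)$ if offer $j+1$ is the last offer.

(c) The simulation error satisfies
$$\|x_j-z_j\|\le\sqrt\kappa\,\sum_{i=0}^jL^{j-i}\big(\sqrt{d_i}+\sqrt{d_i'}\big).\tag{3}$$

*Proof.* First ignore clipping. At test $j$,
$$\xi=-(h-a_j)+(h-d_j')=a_j-d_j'.$$
This gives (a), and (b) follows from the table. By induction, the stakes are nonnegative.

A passed test therefore has $\xi\in[-6,0]$. The next nominal value of $\xi$ lies in $[-7,0]$, and the next offer has $\xi\in[-10,3]$. Also, $\|x\|\le3$ at all offers and tests. So clipping is indeed inactive.

The two sign reversals give
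$$x_0=z+\bar w_0'-\bar w_0,\qquad x_j=F(x_{j-1})+\bar w_j'-\bar w_j.$$
By (1), $\|\bar w_j'-\bar w_j\|\le\sqrt{\kappa d_j}+\sqrt{\kappa d_j'}$. Now (3) follows by induction. ∎

In particular, a good excursion whose last offer has index $N\ge1$ satisfies
$$d_j\le a_j\ \ (j\le N),\qquad d_j'\le a_j+a_{j+1}\ \ (j<N),\qquad g(x_{N-1})\le a_N.\tag{4}$$

**Step 2: A bounded ratio when $\gamma>0$.**

**Lemma 5.2.** If $\gamma>0$, there is $\lambda<\infty$ such that $P(\text{good})\le\lambda P(\text{bad})$ for every way of playing an excursion.

*Proof.* Put $\Lambda=4L^2$, and choose $\eta\in(0,1]$ with $\eta+6L\sqrt{\kappa\eta}<\gamma$.

We claim that a good excursion with last offer $N$ has an index $i\le N$ with
$$a_i\ge\eta\Lambda^{-(N-i)}.\tag{5}$$
Suppose it does not. By (4), every $i<N$ satisfies
$$\sqrt{d_i}+\sqrt{d_i'}\le2\sqrt{a_i}+\sqrt{a_{i+1}}\le3\sqrt\eta\,(2L)^{-(N-1-i)}.$$
Then (3) gives $\|x_{N-1}-z_{N-1}\|\le6\sqrt{\kappa\eta}$. Hence
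$$\gamma\le g(z_{N-1})\le a_N+6L\sqrt{\kappa\eta}<\gamma,$$
a contradiction.

For $i,k\ge0$, let $A_{i,k}$ be the event that the excursion reaches offer $i$ without a failure, that $a_i\ge\eta\Lambda^{-k}$, and that the controller accepts. This event is independent of $w_i',w_{i+1},w_{i+2},\dots$. Let $b_i$ be the probability that the first failure occurs at test $i$. Then $\sum_ib_i=P(\text{bad})$, and Lem. 5.1(a) gives
$$P(A_{i,k})\,\phi(\eta\Lambda^{-k})\le b_i.\tag{6}$$

On a good excursion, take the *largest* $i$ satisfying (5), and put $k=N-i$. Then $A_{i,k}$ occurs. By (4) and the maximality of $i$,
$$d_{i+l}<\eta\Lambda^{-(k-l)}\qquad(1\le l\le k).$$
A union bound, independence and (6) now give
$$P(\text{good})\le\sum_{i,k\ge0}P(A_{i,k})\prod_{l=0}^{k-1}\phi(\eta\Lambda^{-l})\le P(\text{bad})\sum_{k\ge0}\frac{\prod_{l=0}^{k-1}\phi(\eta\Lambda^{-l})}{\phi(\eta\Lambda^{-k})}.$$

Let $\lambda$ be the last sum. By (2), its $k$-th term is at most
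$$c^{-1}\eta^{-p}\prod_{l=0}^{k-1}\big(\Lambda^p\phi(\eta\Lambda^{-l})\big).$$
The factors tend to $0$, so $\lambda<\infty$. ∎

The proof uses only that future noise is independent of the past. It therefore holds conditionally on any history at the start of an excursion.

**Step 3: An unbounded ratio when $\gamma=0$.**

**Lemma 5.3.** If $\gamma=0$, then for every $\varepsilon\in(0,1]$ there is a deterministic way of playing an excursion, of bounded length, with $P(\text{good})>0$ and $P(\text{bad})\le\varepsilon P(\text{good})$.

*Proof.* Choose $\theta>0$ with $\phi(\theta)\le\varepsilon/4$, and then $N\ge1$ with $g(z_{N-1})\le\theta/4$. By (3), there is $\beta\in(0,\theta/4]$ such that $g(x_{N-1})\le\theta/2$ whenever no test has failed and $d_i,d_i'\le\beta$ for all $i<N$.

Set $t_N=\beta$ and $q_N=\frac12$. For $j=N-1,\dots,0$, put
$$q_j=\tfrac12\,q_{j+1}\,\phi(t_{j+1})^2>0,$$
and choose $t_j\in(0,\beta]$ with
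$$\phi(2t_j)\le\frac{\varepsilon q_j}{2N}.\tag{7}$$
In particular, $\phi(2t_j)\le\phi(t_{j+1})/2$.

The controller can recover past noise samples from the history. It asks for the last offer after test $N-1$. It accepts offer $j$ exactly when no test has failed and $d_{j-1}',d_j\le t_j$, where $d_{-1}'=0$. Let $A_j$ be the event that offer $j$ is reached and accepted. Then $P(A_0)=\phi(t_0)>0$.

By Lem. 5.1(b), we have $a_j\le2t_j$ on $A_j$ for $j<N$. On $A_N$ we have $a_N\le2\beta+\theta/2\le\theta$.

For $j<N$, the event $A_{j+1}$ follows from $A_j$ whenever $2t_j<d_j'\le t_{j+1}$ and $d_{j+1}\le t_{j+1}$. Therefore
$$P(A_{j+1}\mid A_j)\ge\tfrac12\phi(t_{j+1})^2,\qquad P(\text{good}\mid A_N)\ge1-\phi(\theta)\ge\tfrac12.$$
It follows that $P(\text{good})\ge q_jP(A_j)$ for all $j$, and in particular $P(\text{good})>0$. By (7),
$$P(\text{bad})\le\sum_{j<N}P(A_j)\phi(2t_j)+P(A_N)\phi(\theta)\le\Big(\frac\varepsilon2+\frac\varepsilon2\Big)P(\text{good}).\qquad∎$$

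**Step 4: From excursions to infinite paths.** Every visit to $B_2$ is followed by mode $0$, so the standing assumption of Lem. 4.2 holds.

*Part (a).* Suppose $W_M$ is infinite, so that $\gamma=0$. From any state, input $0$ leads to mode $0$ within two steps. The policy then proceeds in stages. In stage $k\ge1$, it repeats the play of Lem. 5.3 with $\varepsilon_k=2^{-k}$ until a good excursion occurs.

The trials within a stage are independent and identically distributed. So the stage ends almost surely, and its expected number of bad excursions is $P(\text{bad})/P(\text{good})\le\varepsilon_k$. Almost surely there are infinitely many good excursions and finitely many bad ones, all of finite length. Thus $\mathit{Parity}$ holds.

*Part (b).* If $W_M$ is finite, then $\gamma>0$. Apply Lem. 5.2 and Lem. 4.2(a).

*Part (c).* A good excursion must accept offer $0$. Its stake $d_0$ is positive almost surely, so the test fails with conditional probability $\phi(d_0)>0$. Apply Lem. 4.2(b). ∎

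**Remark 1.** Taking $\varepsilon_k=\varepsilon2^{-k}$ in Step 4 avoids $B_3$ altogether with probability at least $1-\varepsilon$, starting from mode $0$. So the optimal probability of $\square\lozenge B_2\wedge\square\neg B_3$ from mode $0$ is $1$ if $W_M$ is infinite and $0$ otherwise. Parts (a) and (b) of Cor. 3.4 therefore also hold for the task of revisiting a target while avoiding an obstacle.

## 6. Proof of Theorem 3.3

**Proof outline.** The coordinate $\xi$ has an unstable threshold whose position depends on the noise (**Step 1**). Launching above it risks $B_3$ (**Step 2**). Launching below it forces an accurate simulation for as long as $|\xi|<5$ (**Step 3**). A stationary policy can wait for such a launch (**Step 4**).

Fix a $\kappa$-pointed noise law.

**Step 1: The threshold.** Let $\xi^*=-h/(\Lambda-1)$, the fixed point of $\xi\mapsto\Lambda\xi+h$. Since $\Lambda\ge4$, we have $|\xi^*|\le1$ and $|\Lambda\xi^*|\le4$.

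Count time from a launch. Let $w_k$ be the noise from time $k$ to time $k+1$, let $d_k$ be its deficit, and put $e_k=\xi_k-\xi^*$. Up to and including the step into mode $5$, and as long as $\xi$ is not clipped,
$$e_{k+1}=\Lambda e_k-d_k.\tag{8}$$
If clipping occurs, or if $|\xi_k|\ge5$, then $\xi_{k+1}$ has the same sign as $\xi_k$ and $|\xi_{k+1}|\ge7$. Hence $|\xi_t|<5$ implies that (8) held at all earlier steps of that computation.

Suppose a path stays in modes $3$ and $4$ with $|\xi|<5$ from some time $t$ onward. Then
$$\xi_t=-\sum_{k\ge0}\Lambda^{-k-1}\sigma(w_{t+k}).$$
The right side is independent of $\xi_t$ and has no atoms, so this event is null. Thus a computation that is never exited almost surely reaches $|\xi|\ge5$ and never visits $B_2$ again. The same argument applies to a path that starts in mode $3$ or $4$. This verifies the standing assumption of Lem. 4.2.

**Step 2: A launch with $e_0>0$ risks $B_3$.** For every $T$, the next $T$ deficits are all at most $e_0$ with probability $\phi(e_0)^T>0$. On this event, (8) gives $e_{k+1}\ge3e_k$ until clipping occurs. So $\xi$ stays above $-1$, and for large $T$ it reaches $5$ and remains at least $5$.

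If the controller continues, it reaches mode $4$ with $\xi\ge5$. If it exits first, it reaches mode $5$ with $\xi>-1$. Both states are in $B_3$.

**Step 3: A launch with $e_0\le0$ is faithful.** Suppose the computation is in mode $4$ at time $t=2j+2$, with $|\xi_t|<5$. By (8),
$$\sum_{k<t}\Lambda^{t-1-k}d_k=\Lambda^te_0-e_t\le6.$$
By (1), $\|w_k-w^*\|\le\sqrt{6\kappa}\,(2L)^{-(t-1-k)}$ for all $k<t$.

The coordinate $x$ is never clipped after a launch. As in Lem. 5.1, the offset $\bar w^*$ cancels in each pair of steps. Since $F_R$ is $L$-Lipschitz,
$$\|x_t-Rz_j\|\le\sum_{k<t}L^{t-1-k}\|w_k-w^*\|\le2\sqrt{6\kappa}.$$
Consequently,
$$|\hat g(x_t/R)-\hat g(z_j)|\le\frac{2L\sqrt{6\kappa}}{R}<\frac12.$$
So the state at time $t$ is in $B_2$ if $\hat g(z_j)=0$, and outside $B_2$ if $\hat g(z_j)=1$.

**Step 4: The two cases.** Suppose $W_M=\emptyset$. By Step 3, an excursion can visit $B_2$ only after a launch with $e_0>0$. By Step 2, $P(\text{good})>0$ then implies $P(\text{bad})>0$. Lem. 4.2(b) proves part (b).

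Now suppose $\hat g(z_j)=0$ for some $j$. Consider the stationary policy that launches exactly when $\xi\le\xi^*$ and exits exactly when $|\xi|\ge5$. By Step 1, it reaches mode $0$ almost surely from every state, and its excursions are almost surely finite.

After each of its launches, $\xi$ stays at most $\xi^*$. The computation is therefore exited with $\xi\le-5$, and mode $5$ is entered with $\xi\le-7$. No excursion is bad.

Let $d$ and $d'$ be the deficits of the steps into modes $1$ and $2$. The table gives
$$e_0=\frac{\Lambda}{\Lambda-1}d-d'.$$
Given $\delta>0$, choose $\delta'\in(0,\delta)$ with $\phi(\delta')<\phi(\delta)$. With positive probability, we have $d\le\delta'/2$ and $d'\in(\delta',\delta]$, and the next $2j+2$ deficits are at most $\delta$.

On this event $e_0\in[-\delta,0]$, so the policy launches. For small $\delta$, (8) keeps $|\xi|<5$ through time $2j+2$, and Step 3 gives a visit to $B_2$. The outcomes of the excursions are independent and identically distributed, so infinitely many are good almost surely. This proves part (a). ∎

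## 7. Conclusions

Bounded additive noise does not make optimal parity control computable. For uniform noise on a rational box, the optimum over all policies is a double limit of finite-horizon values, and it cannot be obtained as a single computable limit. For stationary policies, no sound procedure makes the approximation error vanish on all instances. Neither obstruction disappears when the size or position of the noise box is changed.

The constructions use exact coefficients, most visibly the factor $-1$ that cancels the offset. We do not know whether hardness persists on a set of dynamics that is open in the $C^1$ topology. We also leave open dimensions one and two, and linear time-invariant dynamics.

## References

Asarin, E., Bouajjani, A., 2001. Perturbed Turing machines and hybrid systems. LICS.

Asarin, E., Collins, P., 2005. Noisy Turing machines. ICALP.

Bouyer, P., Brihaye, T., Randour, M., Rivière, C., Vandenhove, P., 2020. Decisiveness of stochastic systems and its application to hybrid models. arXiv:2009.13152.

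Braverman, M., Grigo, A., Rojas, C., 2012. Noise vs computational intractability in dynamics. ITCS.

de Alfaro, L., Henzinger, T.A., 2000. Concurrent omega-regular games. LICS.

Dutreix, M., Huh, J., Coogan, S., 2022. Abstraction-based synthesis for stochastic systems with omega-regular objectives. Nonlinear Analysis: Hybrid Systems 45, 101204.

Fränzle, M., 1999. Analysis of hybrid systems: An ounce of realism can save an infinity of states. CSL.

Gracia, I., Lahijanian, M., 2026. On the optimality of uncertain MDP abstractions. arXiv:2604.13377.

Grover, K., Křetínský, J., Meggendorfer, T., Weininger, M., 2020. Anytime guarantees for reachability in uncountable Markov decision processes. arXiv:2008.04824.

Kiefer, S., Mayr, R., Shirmohammadi, M., Wojtczak, D., 2017. Parity objectives in countable MDPs. arXiv:1704.04490.

Koiran, P., Cosnard, M., Garzon, M., 1994. Computability with low-dimensional dynamical systems. Theoretical Computer Science 132, 113–128.

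Maass, W., Orponen, P., 1998. On the effect of analog noise in discrete-time analog computations. Neural Computation 10, 1071–1095.

Majumdar, R., Mallik, K., Soudjani, S., 2020. Symbolic controller synthesis for Büchi specifications on stochastic systems. HSCC.

Majumdar, R., Mallik, K., Schmuck, A.-K., Soudjani, S., 2021. Symbolic control for stochastic systems via finite parity games. arXiv:2101.00834.

Minsky, M., 1967. Computation: Finite and Infinite Machines. Prentice-Hall.

Moore, C., 1990. Unpredictability and undecidability in dynamical systems. Physical Review Letters 64, 2354–2357.

Nazeri, M., Abate, A., Schmuck, A.-K., Soudjani, S., 2026. Topological fairness in continuous-state systems. arXiv:2611.31150.

Soare, R.I., 1987. Recursively Enumerable Sets and Degrees. Springer.

Svoreňová, M., Křetínský, J., Chmelík, M., Chatterjee, K., Černá, I., Belta, C., 2017. Temporal logic control for stochastic linear systems using abstraction refinement of probabilistic games. Nonlinear Analysis: Hybrid Systems 23, 230–253.

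Tkachev, I., Mereacre, A., Katoen, J.-P., Abate, A., 2017. Quantitative model-checking of controlled discrete-time Markov processes. Information and Computation 253, 1–35.

Williams, D., 1991. Probability with Martingales. Cambridge University Press.

## 8. Appendix

### 8.1. Proof of Statements

*Proof of Thm. 3.2.* For Borel $v:S\to[0,1]$, define
$$(\mathsf Pv)(s)=\max_{u\in U}\int v(f(s,u)+w)\,\nu(dw).$$
For even $i$, let $B_{<i}=\bigcup_{j<i}B_j$. Starting from $\Phi_i^0=\Psi^0=0$, define
$$\Phi_i^{T+1}v=\mathbf 1_{B_i}\mathsf Pv+\mathbf 1_{B_{<i}}\mathsf P(\Phi_i^Tv),\qquad\Psi^{T+1}v=\max\big(v,\mathsf P(\Psi^Tv)\big),$$
and put
$$V_{k,T}=\Psi^T\Big(\max_{i\text{ even}}(\Phi_i^T)^k\mathbf 1\Big).\tag{9}$$
An empty maximum is $0$.

Let $\Phi_i$ and $\Psi$ be the increasing limits as $T\to\infty$, and put $y_{i,k}=(\Phi_i)^k\mathbf 1$. These operators are monotone. They commute with increasing limits because $U$ is finite. Hence
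$$\sup_TV_{k,T}=\Psi\big(\max_iy_{i,k}\big).$$
Induction on $T$ also gives
$$\|\Phi_iv-\Phi_iv'\|\le\|\mathsf Pv-\mathsf Pv'\|,\qquad\|\Psi v-\Psi v'\|\le\|v-v'\|.$$

The functions $y_{i,k}$ decrease pointwise to a limit $y_i$. If $\varrho$ is the density of $\nu$, then for every $C>0$,
$$\|\mathsf Py_{i,k}-\mathsf Py_i\|\le C\int_S|y_{i,k}-y_i|+\int_{\{\varrho>C\}}\varrho.$$
Since $S$ has finite volume, the left side tends to $0$. Thus $y_{i,k}\to y_i$ uniformly, and $\Phi_iy_i=y_i$. With $y=\max_iy_i$, we obtain $\inf_k\sup_TV_{k,T}=\Psi y$. It remains to show $V=\Psi y$.

*Lower bound.* Fix an even $i$ and $\varepsilon>0$. Call a *leg* successful if it stays in $B_{<i}$ until it visits $B_i$, and then takes one more step. By backward induction, some Borel policy with horizon $T$ achieves $\Phi_i^Ty_i$ as the expected value of $y_i$ at the end of a leg, counting an unsuccessful leg as $0$.

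For leg $j\ge1$, use the least $T$ such that $\Phi_i^Ty_i\ge y_i-\varepsilon2^{-j}$ at its starting state. Starting from $s$, the first $j$ legs all succeed with probability at least $y_i(s)-\varepsilon$, for every $j$. So $\mathit{Parity}$ holds with at least this probability.

Likewise, some policy and bounded stopping time $\tau$ achieve $\mathbb E\,y(s^\tau)\ge(\Psi^Ty)(s)$. At time $\tau$, switch to the preceding policy for a maximizing $i$. This proves $V\ge\Psi y$.

*Upper bound.* Fix a policy, and let $\mathcal F_t$ be the history at time $t$. By induction, $y_{i,k}(s)$ bounds the probability, under any policy from $s$, of visiting $B_i$ at least $k$ times before any higher priority.

Let $E_{i,t}$ be the event that from time $t$ onward no priority exceeds $i$ and $B_i$ is visited infinitely often. For $t\ge t_0$,
$$y_i(s^t)\ge P(E_{i,t}\mid\mathcal F_t)\ge P(E_{i,t_0}\mid\mathcal F_t).$$
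By martingale convergence, the right side tends to $\mathbf 1_{E_{i,t_0}}$ almost surely. Thus $y(s^t)\to1$ almost surely on $\mathit{Parity}$. Since $\Psi y\ge y$ and $\Psi y\ge\mathsf P(\Psi y)$, Fatou's lemma gives
$$P(\mathit{Parity})\le\liminf_t\mathbb E\,y(s^t)\le(\Psi y)(s^0).$$

*Complexity.* For uniform noise on a rational box, $\mathsf Pv$ has a computable Lipschitz constant that does not depend on $v$. By induction, each function occurring in (9) is, on each $B_j$, the restriction of a computable function with a known Lipschitz constant. Riemann sums over polyhedral sets therefore compute $V_{k,T}(s)$ to any precision. Finally,
$$V(s)=1\iff\forall k\ \forall j\ge1\ \exists T:\ V_{k,T}(s)>1-1/j.$$
This is a $\Pi^0_2$ condition. Hardness follows from Thm. 3.1, Example 2.2 and (F1). ∎

*Proof of Cor. 3.4.* (a) For an algorithm that halts almost surely, $P(v_k>\frac12)$ can be computed within $1/k$ by enumerating its finite coin sequences. On $\Sigma_M$, these approximations would converge to $1$ if $W_M$ is infinite and to $0$ otherwise. This contradicts (F1).

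(b) Supply fair coins as the digits of $r$. The value on $\Sigma_M$ is the same for every $r\in(0,1)$, so this gives an algorithm excluded by (a).

(c) Add modes $5,\dots,8$ to $\Sigma_M$, all with priority $1$. In mode $5$, input $1$ leads to $\langle0;0,0\rangle$ and input $0$ leads to $\langle6;0,0\rangle$. Under both inputs, mode $6$ leads to $\langle7;0,-\xi\rangle$, and modes $7$ and $8$ lead to $\langle8;0,0\rangle$.

Let $G$ be the set of states in mode $7$ with $\xi>0$. Start at $\langle5;0,0\rangle$ with the specification $\mathit{Parity}\vee\lozenge G$.

After input $0$, the value of $\xi$ in mode $7$ is the difference of two independent heights with the same atomless law. So input $0$ achieves exactly $\frac12$. Input $1$ has value $1$ if $W_M$ is infinite and $0$ otherwise.

If the returned policies approach the optimum, their first inputs converge in probability to $1$ in the former case and to $0$ in the latter. Returning the first input as $v_k$ contradicts (a). ∎

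*Proof of Cor. 3.5.* Let $H$ be the set of machines $M$ for which the algorithm returns $\overline W_k\ne S$ on $\Sigma'_{M,2}$, for some rational noise box and some $k$. Equality of polyhedral sets is decidable, so $H$ is recursively enumerable.

If $W_M\ne\emptyset$, then $\mathsf{WinDom}^*=S$ for every such box, by Thm. 3.3(a) and Example 2.2. Soundness therefore gives $H\subseteq\{M:W_M=\emptyset\}$.

By (F1), some $M\notin H$ has $W_M=\emptyset$. On its instance the algorithm always returns $S$, while $\mathsf{WinDom}^*=\emptyset$ by Thm. 3.3(b). ∎
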